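# On the limits of successive-overrelaxation acceleration of the Hermitian and skew-Hermitian splitting iteration

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Bai, Golub and Ng proposed to speed up the Hermitian/skew-Hermitian splitting (HSS) iteration by block successive overrelaxation (SOR). We determine when, and by how much, this improves the worst-case convergence factor over all matrices whose Hermitian part has eigenvalues in $[\gamma_1,\gamma_2]$ and whose skew-Hermitian part has singular values in $[s_1,s_2]$. Let $\kappa=\gamma_2/\gamma_1\geqslant 9$, and let $s$ be the point of $[s_1,s_2]$ nearest to $\sqrt{\gamma_1\gamma_2}$. Some positive shift and real relaxation parameter improve on HSS if and only if $s^2/(\gamma_1\gamma_2)$ is smaller than $(\sqrt\kappa-1)/(\sqrt\kappa+3)$ or larger than its reciprocal. An explicit real matrix of order six is a worst case, even if the parameters may depend on the whole matrix. When $\varepsilon=\gamma_1/s+s/\gamma_2$ is small, the optimum factor is $1-\varepsilon+O(\varepsilon^2)$. Explicit parameters achieve this with an error bound independent of the dimension, and neither HSS-preconditioned GMRES nor variable shifts can improve the worst-case factor to first order in $\varepsilon$.

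KEY WORDS: non-Hermitian matrix; splitting iteration method; successive overrelaxation; optimum parameter; lower bound

## 1. INTRODUCTION

Consider a system of linear equations

$$Ax=b,\quad A=H+S\in\mathbb C^{n\times n} \tag{1}$$

where $S$ is skew-Hermitian and $H$ is Hermitian with eigenvalues in $[\gamma_1,\gamma_2]$, $0<\gamma_1<\gamma_2$. We write

$$\kappa=\frac{\gamma_2}{\gamma_1},\qquad \alpha_*=\sqrt{\gamma_1\gamma_2},\qquad \sigma=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$$

With the shift $\alpha=\alpha_*$, the *Hermitian/skew-Hermitian splitting* (HSS) iteration [1] has convergence factor at most $\sigma$, whatever $S$ may be. To obtain a faster method, Bai, Golub and Ng [2] introduced the block *successive-overrelaxation* (SOR) scheme

$$\begin{aligned}
x^{(k+1)}&=(1-\omega)x^{(k)}+\omega(\alpha I+H)^{-1}[(\alpha I-S)y^{(k)}+b]\\
y^{(k+1)}&=(1-\omega)y^{(k)}+\omega(\alpha I+S)^{-1}[(\alpha I-H)x^{(k+1)}+b]
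\end{aligned} \tag{2}$$

which is the HSS iteration when $\omega=1$. They observed large gains in an example with dominant $S$, and suggested that (2) can compete with GMRES.

The analysis in [2] uses Young's theory [3] to express the best $\omega$ through the eigenvalues of a block Jacobi matrix. These eigenvalues depend on $\alpha$ and on the relative position of the eigenvectors of $H$ and $S$. The analysis therefore leaves open which properties of $A$ guarantee a gain, and how large the gain can be.

We answer both questions in terms of spectral bounds on $H$ and $S$. Given $0\leqslant s_1\leqslant s_2\leqslant\infty$ with $s_1$ finite, let $\mathscr A$ be the class of all matrices (1), of all orders, for which the singular values of $S$ lie in $[s_1,s_2]$. Let $R(A;\alpha,\omega)$ be the spectral radius of the iteration matrix $\mathscr L_\omega(\alpha)$ of (2), and put

$$\rho_{\rm opt}=\inf_{\alpha>0,\ 0<\omega<2}\ \sup_{A\in\mathscr A}R(A;\alpha,\omega)$$

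Other real values of $\omega$ never give a convergent iteration matrix. If only $\omega=1$ is allowed, the infimum equals $\sigma$ for every class. Denote by $s$ the point of $[s_1,s_2]$ nearest to $\alpha_*$, and let

$$\tau=\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+3}\right)^{1/2},\qquad \varepsilon=\frac{\gamma_1}{s}+\frac{s}{\gamma_2} \tag{3}$$

For $\kappa\geqslant9$ we prove the following.

* We have $\rho_{\rm opt}<\sigma$ if and only if $s\notin[\tau\alpha_*,\alpha_*/\tau]$. For $s$ in this interval there is an explicit real matrix of order six on which no pair $(\alpha,\omega)$ is better than $(\alpha_*,1)$.
* For every $s$, the value $\rho_{\rm opt}$ is the optimum factor of the corresponding matrix of order six.
* If $\varepsilon\leqslant1/4$, then $1-\varepsilon\leqslant\rho_{\rm opt}\leqslant1-\varepsilon+O(\varepsilon^2)$. The upper bound is achieved by $\alpha=s$ and an explicit $\omega\leqslant 1$. The lower bound extends to all methods that alternately apply functions of $H$ and of $S$. In this range, the comparison with GMRES suggested in [2] thus holds in a precise worst-case sense.
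* No class has $\rho_{\rm opt}$ below an explicit number which tends to $3-2\sqrt2$ as $\kappa\to\infty$, and this number is sharp.

Several earlier results are related to ours. Bai, Golub and Li [4] optimized $\alpha$, without relaxation, for real $2\times2$ matrices and certain block matrices. One block of our extremal matrix is of the type they studied. Bounds involving the singular values of $S$ are known for variants of HSS with unequal shifts [5–7]. For $\|S\|_2\leqslant s$ and $s\gg\gamma_1$, the method of Concus, Golub and Widlund [8, 9] has a factor of about $1-\gamma_1/s$. Tight contraction factors have also been found for relaxed Douglas–Rachford iterations on classes of monotone operators [10–12]. These works do not treat the scheme (2), and we know of no earlier threshold for it.

Two of our tools are classical. Locating eigenvalues through the pair $(x^*Cx,\|Cx\|_2^2)$ goes back to Wielandt [13]. The tridiagonal example in Section 4 follows the tradition of lower bounds begun by Nemirovsky and Yudin [14].

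Section 2 collects basic facts and introduces the extremal matrix. Section 3 establishes the threshold, and Section 4 estimates the optimum factor. Examples and remarks follow in Sections 5 and 6.

## 2. THE HSS ITERATION AND ITS SOR SCHEME

The HSS iteration matrix is similar to $CU$, where

$$C=(\alpha I-H)(\alpha I+H)^{-1},\qquad U=(\alpha I-S)(\alpha I+S)^{-1}$$

The matrix $C$ is Hermitian and $U$ is unitary. With $W=\operatorname{diag}(\alpha I+H,\alpha I+S)$, we obtain from (2)

$$W\mathscr L_\omega(\alpha)W^{-1}=\begin{bmatrix}I&0\\-\omega C&I\end{bmatrix}^{-1}\begin{bmatrix}(1-\omega)I&\omega U\\0&(1-\omega)I\end{bmatrix} \tag{4}$$

Hence the eigenvalues of $\mathscr L_\omega(\alpha)$ are the roots $\lambda$ of

$$(\lambda+\omega-1)^2=\lambda\omega^2m \tag{5}$$

as $m$ runs through the eigenvalues of $CU$. We use Young's ellipse criterion [3, Chapter 6] in the following form.

**Lemma 2.1**
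Let $0<\omega<2$. Then $R(A;\alpha,\omega)\geqslant|1-\omega|$. For $\rho>|1-\omega|$ define

$$\xi=\frac{1-\omega}{\rho},\quad \beta=\frac{2\xi}{1+\xi^2},\quad a_1=\frac{\sqrt\rho\,(1-\xi)}{\omega},\quad a_2=\frac{\sqrt\rho\,(1+\xi)}{\omega}$$

These numbers satisfy

$$(1+\rho)a_1+(1-\rho)a_2=2\sqrt\rho \tag{6}$$

Moreover, $R(A;\alpha,\omega)<\rho$ if and only if every eigenvalue $m$ of $CU$ satisfies

$$\frac{|m|+\operatorname{Re}m}{2a_1^2}+\frac{|m|-\operatorname{Re}m}{2a_2^2}<1,\quad\text{or equivalently}\quad |m|+\beta\operatorname{Re}m<(1+\beta)a_1^2 \tag{7}$$

*Proof*
The roots of (5) have product $(1-\omega)^2$, which gives the first claim. With $\lambda=\nu^2$, equation (5) reads $\pm\sqrt m=(\nu-(1-\omega)/\nu)/\omega$. The right-hand side maps the circle $|\nu|=\sqrt\rho$ onto the ellipse with real semiaxis $a_1$ and imaginary semiaxis $a_2$. As $\rho$ increases from $|1-\omega|$, these confocal ellipses are nested and fill the plane. The first inequality in (7) says that $\sqrt m$ lies inside the ellipse. The second form of (7), and (6), follow by substitution. □

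The quantity $R$ has two invariances. First, it is unchanged when $A$ and $\alpha$ are multiplied by the same positive number. Second, for non-singular $S$, the *inversion*

$$(H,S,\alpha)\mapsto\alpha_*^2\,(H^{-1},S^{-1},\alpha^{-1}) \tag{8}$$

changes the signs of both $C$ and $U$, and so preserves $R$. It also preserves the interval $[\gamma_1,\gamma_2]$, and it replaces each singular value $t$ of $S$ by $\alpha_*^2/t$. A dominant skew-Hermitian part is therefore equivalent to a small one.

For $s\geqslant0$ we define the real matrix

$$A_s=\begin{bmatrix}\gamma_1&s\\-s&\gamma_1\end{bmatrix}\oplus\begin{bmatrix}\gamma_2&s\\-s&\gamma_2\end{bmatrix}\oplus\begin{bmatrix}\gamma_1&s\\-s&\gamma_2\end{bmatrix} \tag{9}$$

All singular values of its skew-Hermitian part equal $s$. For $s>0$, inversion turns $A_s$ into a matrix permutation-similar to $A_{\alpha_*^2/s}$. Put

$$c_j=\frac{\alpha-\gamma_j}{\alpha+\gamma_j},\qquad u=\frac{\alpha^2-s^2}{\alpha^2+s^2},\qquad \zeta=u+\imath\sqrt{1-u^2}$$

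On each block of (9), $U$ is a plane rotation with cosine $u$. Thus the eigenvalues of $CU$ for $A_s$ are $c_1\zeta$, $c_2\zeta$, their conjugates, and the roots of

$$m^2-(c_1+c_2)um+c_1c_2=0 \tag{10}$$

In particular, $R(A_s;\alpha,1)=\max_j|c_j|\geqslant\sigma$. Since $\|CU\|_2\leqslant\sigma$ for every matrix (1) when $\alpha=\alpha_*$, the best worst-case factor of HSS is $\sigma$ on every class.

## 3. THE THRESHOLD FOR SOR ACCELERATION

We first show that two points control the left-hand side of (7).

**Lemma 3.1**
Let $C$ be Hermitian with $-cI\preceq C\preceq dI$, where $0\leqslant d\leqslant c$. Let $U$ be unitary with $\frac12(U+U^*)\succeq uI$, where $|u|\leqslant1$. Denote by $\hat r$ the largest root of

$$p(r)=r^2+(c-d)ur-cd$$

Then, for $0\leqslant\beta\leqslant1$, every eigenvalue $m$ of $CU$ satisfies

$$|m|+\beta\operatorname{Re}m\leqslant\max\{(1+\beta)\hat r,\ (1-\beta u)c\} \tag{11}$$

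If $d=0$, the maximum equals its second entry.

*Proof*
Since $m$ is also an eigenvalue of $UC$, there is a unit vector $x$ with $Cx=mU^*x$. Put $r=|m|=\|Cx\|_2$ and $t=x^*Cx$, so that $|t|\leqslant r\leqslant c$. From $\bar mt=r^2x^*U^*x$ and $(C+cI)(C-dI)\preceq0$ we obtain

$$t\operatorname{Re}m\geqslant ur^2,\qquad r^2+(c-d)t-cd\leqslant0 \tag{12}$$

If $r\leqslant\hat r$, then (11) is clear. Let $r>\hat r\geqslant0$. Then $p(r)>0$, and the second inequality in (12) gives $c>d$ and $t<ur$. If $t\geqslant0$, then $t\operatorname{Re}m\leqslant tr<ur^2$, contrary to (12). Thus $t<0$ and

$$\operatorname{Re}m\leqslant-ur^2/|t|$$

For $u\geqslant0$ this gives $\operatorname{Re}m\leqslant-ur$, and (11) follows.

For $u<0$ we have $\hat r^2>cd$, and (12) gives $|t|\geqslant(r^2-cd)/(c-d)$. Therefore

$$\operatorname{Re}m\leqslant\phi(r):=\frac{|u|(c-d)r^2}{r^2-cd}$$

The function $\phi$ is convex on $[\hat r,c]$, with $\phi(\hat r)=\hat r$ and $\phi(c)=|u|c$. Bounding $r+\beta\phi(r)$ by its values at the endpoints proves (11).

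Finally, $d=0$ gives $\hat r=c\max\{-u,0\}$, which implies the last assertion. □

**Theorem 3.1**
Let $s\geqslant0$, $\alpha>0$, $0<\omega<2$ and $(\alpha-\alpha_*)(\omega-1)\geqslant0$. Then every matrix (1) with $\|S\|_2\leqslant s$ satisfies

$$R(A;\alpha,\omega)\leqslant R(A_s;\alpha,\omega)$$

*Proof*
The bound on $S$ gives $\frac12(U+U^*)\succeq uI$. Take any $\rho>R(A_s;\alpha,\omega)$ in Lemma 2.1.

Suppose that $\alpha\leqslant\alpha_*$ and $\omega\leqslant1$, so that $\beta\geqslant0$. Apply Lemma 3.1 with $c=-c_2$ and $d=\max\{c_1,0\}$. The second entry of the maximum in (11) is the value of $|m|+\beta\operatorname{Re}m$ at $m=c_2\zeta$. If $d>0$, the first entry is its value at the root $\hat r$ of (10). Thus the right-hand side of (11) is attained at an eigenvalue belonging to $A_s$. Since (7) holds for $A_s$, it holds for $A$, and $R(A;\alpha,\omega)<\rho$.

If $\alpha\geqslant\alpha_*$ and $\omega\geqslant1$, use the same argument for $-C$, $-m$ and $-\beta$, with $c=c_1$ and $d=\max\{-c_2,0\}$. □

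The next lemma is the main lower bound.

**Lemma 3.2**
Let $\kappa\geqslant9$, $\alpha>0$ and $0<\omega<2$. Then $R(A_s;\alpha,\omega)\geqslant\sigma$ in each of the following cases:

(i) $s\geqslant\tau\alpha_*$ and $(\alpha-\alpha_*)(\omega-1)\geqslant0$;

(ii) $s\leqslant\alpha_*/\tau$ and $(\alpha-\alpha_*)(\omega-1)\leqslant0$.

*Proof*
By continuity and scaling we may assume that $s>0$ and $\alpha_*=1$. By inversion it suffices to treat $\alpha\leqslant1$ in two cases: $\omega\geqslant1$ with $s\leqslant1/\tau$, and $\omega\leqslant1$ with $s\geqslant\tau$. Write

$$\delta=\gamma_1=\frac{1-\sigma}{1+\sigma},\qquad c=-c_2=\frac{1-\alpha\delta}{1+\alpha\delta}\geqslant\sigma$$

The assumption $\kappa\geqslant9$ gives

$$\sigma\geqslant\tfrac12,\qquad \tau^2=\frac{1-\delta}{1+3\delta}\geqslant\delta \tag{13}$$

Suppose that $R(A_s;\alpha,\omega)<\sigma$, and apply Lemma 2.1 with $\rho=\sigma$. Equation (6), and condition (7) for $m=-c\zeta$, become

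$$a_1+\delta a_2=\sqrt{1-\delta^2},\qquad cg<1,\quad\text{where}\quad g=\frac{1-u}{2a_1^2}+\frac{1+u}{2a_2^2} \tag{14}$$

On the part of this line where $a_1,a_2>0$, the quantity $g$ is a convex function of $a_2$. At $a_1=a_2=\sqrt\sigma$ it has value $1/\sigma\geqslant1/c$ and derivative $-\sigma^{-3/2}(1+\delta)(u+\sigma)$. Since $a_2-\sqrt\sigma$ has the sign of $1-\omega$, condition (14) forces

$$(1-\omega)(u+\sigma)>0 \tag{15}$$

In particular, $\omega\neq1$. Note that $u+\sigma$ has the sign of $\alpha^2-\delta s^2$.

*Case 1: $\omega>1$ and $s\leqslant1/\tau$.* Put $t=\alpha/s$ and $w=(\delta t)^{2/3}$. By (15) we have $t^2<\delta$, and hence $t^2<w<\delta$. Hölder's inequality gives

$$(a_1+\delta a_2)^2(a_1^{-2}+t^2a_2^{-2})\geqslant(1+w)^3$$

Consequently,

$$g=\frac{a_1^{-2}+t^2a_2^{-2}}{1+t^2}\geqslant\frac{(1+w)^3}{(1-\delta^2)(1+t^2)}>\frac{1+w}{1-w}$$

By (13), $(\alpha\delta)^3=w^3\alpha\delta s^2\leqslant w^3$. Thus $c\geqslant(1-w)/(1+w)$ and $cg>1$, contrary to (14).

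*Case 2: $\omega<1$ and $s\geqslant\tau$.* Now $0<\xi<1$. By (13) and (15), $\alpha>\delta$, so that

$$z:=\frac{1-\alpha}{1+\alpha}\in[0,\sigma)$$

Put $v=1-\sigma$ and $E=1-\sigma^2$. Since $\tau^2=(1-v)/(1+v)$,

$$u\leqslant\frac{\alpha^2-\tau^2}{\alpha^2+\tau^2}=v-\frac{2z(1-v^2)}{1-2vz+z^2}\leqslant v \tag{16}$$

Define $r_0=\sigma-v(c-\sigma)$. We shall show that $a_1^2<r_0$ and that (10) has a real root $m\geqslant r_0$. Such a root violates (7).

For the first claim, condition (7) for $m=-c\zeta$ and the bound $u\leqslant v$ give

$$c(1-2v\xi+\xi^2)<(1+\xi)^2a_1^2$$

Since $a_1^2=\sigma(1-\xi)^2/(1-\sigma\xi)^2$, it follows that

$$a_1^2+vc<(1+v)\sigma\,\frac{(1-\xi)^2(1+\xi^2)}{(1-\sigma\xi)^2(1-2v\xi+\xi^2)}$$

The denominator of this fraction minus its numerator equals

$$v\xi^2\,[\,3\sigma-1+2E\xi-(1+\sigma)\xi^2\,]$$

The bracket is concave in $\xi$. It equals $3\sigma-1>0$ at $\xi=0$ and $2\sigma v>0$ at $\xi=1$. Hence the fraction is less than one, and $a_1^2<r_0$. In particular, $r_0>0$.

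For the second claim, we have $c=(\sigma+z)/(1+\sigma z)$ and $c_1=(\sigma-z)/(1-\sigma z)$. After multiplication by $1-\sigma^2z^2$, the polynomial in (10) becomes

$$P(m)=(1-\sigma^2z^2)m^2+2Ezum-\sigma^2+z^2$$

Put $\chi=\sigma^2-vE$ and $y=\sigma-r_0$. Then

$$r_0=\frac{\sigma+\chi z}{1+\sigma z},\qquad vEz=(1+\sigma z)y,\qquad \sigma zr_0-y=\chi z$$

and therefore

$$P(r_0)=z^2-(\sigma zr_0-y)^2-2Ezr_0(v-u)=z^2(1-\chi^2)-2Ezr_0(v-u)$$

We insert (16), together with the identities

$$1-\chi=E(1+v),\qquad 1+\chi=\sigma(1+2\sigma-\sigma^2),\qquad 1-v^2=\sigma(1+v)$$

The result is

$$P(r_0)\leqslant\frac{\sigma E(1+v)z^2\,F(z)}{(1-2vz+z^2)(1+\sigma z)}$$

where

$$F(z)=(1+2\sigma-\sigma^2)(1-2vz+z^2)(1+\sigma z)-4(\sigma+\chi z)$$

The coefficients of $z^2$ and $z^3$ in $F$ are positive, so $F$ is convex on $[0,\sigma]$. For $\frac12\leqslant\sigma<1$,

$$F(0)=1-2\sigma-\sigma^2<0,\qquad F(\sigma)=(1+2\sigma-\sigma^2)(1-\sigma)(1-\sigma-\sigma^2-3\sigma^3)<0$$

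Thus $P(r_0)\leqslant0$, and $P$ has a real root $m\geqslant r_0$. This is the required contradiction. □

From now on, $s$ denotes the point of $[s_1,s_2]$ nearest to $\alpha_*$. In particular, $A_s\in\mathscr A$.

**Theorem 3.2**
(a) If $\kappa\geqslant9$ and $\tau\alpha_*\leqslant s\leqslant\alpha_*/\tau$, then

$$R(A_s;\alpha,\omega)\geqslant R(A_s;\alpha_*,1)=\sigma\quad\text{for all }\alpha>0,\ 0<\omega<2$$

and hence $\rho_{\rm opt}=\sigma$.

(b) If $\kappa>1$ and either $s<\tau\alpha_*$ or $s>\alpha_*/\tau$, then $\rho_{\rm opt}<\sigma$.

*Proof*
Part (a) follows from Lemma 3.2, whose two cases now cover all parameters.

For (b), inversion and scaling allow us to assume that $\alpha_*=1$ and $\|S\|_2\leqslant s<\tau$. Then $u_0=(1-s^2)/(1+s^2)>1-\sigma$, so that

$$u_0(u_0+\sigma)-(1-\sigma)=(u_0+1)(u_0+\sigma-1)>0$$

We can therefore choose $\theta$ with

$$\frac1{u_0+\sigma}<\theta<\frac{u_0}{1-\sigma}$$

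For small $z>0$ take $\alpha=(1-z)/(1+z)$ and $\omega=1-\theta Ez/2$, where $E=1-\sigma^2$. Use Lemma 2.1 with $\rho=\sigma$, and Lemma 3.1 with $c=-c_2$ and $d=c_1$. Up to terms of order $z^2$,

$$\hat r=\sigma-u_0Ez,\qquad a_1^2=\sigma-(1-\sigma)\theta Ez$$

$$c=\sigma+Ez,\qquad \frac{(1+\beta)a_1^2}{1-\beta u}=\sigma+(u_0+\sigma)\theta Ez$$

For sufficiently small $z$, both entries of the maximum in (11) are thus smaller than $(1+\beta)a_1^2$. Hence $R(A_s;\alpha,\omega)<\sigma$, and Theorem 3.1 gives $\rho_{\rm opt}\leqslant R(A_s;\alpha,\omega)$. □

Some restriction on $\kappa$ is needed in (a). Take $s=\tau\alpha_*$, $\alpha=\gamma_1$ and $\omega=1-\sigma/2$. By Lemma 2.1, and Lemma 3.1 with $d=0$, the factor is less than $\sigma$ as soon as $(c/\sigma)(5/4-u)<9/(16\omega^2)$. As $\kappa\to1$, the two sides tend to $1/2$ and $9/16$. We have not tried to optimize the constant $9$ in the hypothesis.

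The same lemmas reduce the choice of parameters for the whole class to a problem of order six.

**Theorem 3.3**
Let $\kappa\geqslant9$. Whenever $R(A_s;\alpha,\omega)<\sigma$, we have $\sup_{A\in\mathscr A}R(A;\alpha,\omega)=R(A_s;\alpha,\omega)$. Consequently,

$$\rho_{\rm opt}=\sup_{A\in\mathscr A}\ \inf_{\alpha,\omega}R(A;\alpha,\omega)=\inf_{\alpha,\omega}R(A_s;\alpha,\omega) \tag{17}$$

*Proof*
Let $R(A_s;\alpha,\omega)<\sigma$. By Theorem 3.2(a), $s\neq\alpha_*$, and by inversion we may assume that $s=s_2<\alpha_*$. Lemma 3.2(ii) shows that $(\alpha-\alpha_*)(\omega-1)>0$. The first assertion now follows from Theorem 3.1.

The three quantities in (17) are non-increasing from left to right, and the first is at most $\sigma$. If the last equals $\sigma$, all three are equal. If it is smaller, the first assertion shows that $\rho_{\rm opt}$ does not exceed it. □

Thus, in the worst case, tuning the parameters with full knowledge of $A$ is no better than tuning them from $\gamma_1$, $\gamma_2$ and $s$.

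## 4. THE OPTIMUM CONVERGENCE FACTOR

We begin with a lower bound that applies to a much larger family of methods. Let $\mathscr K_0$ be the smallest $S$-invariant subspace containing $b$. Let $\mathscr K_{j+1/2}$ be the smallest $H$-invariant subspace containing $\mathscr K_j$, and let $\mathscr K_{j+1}$ be the smallest $S$-invariant subspace containing $\mathscr K_{j+1/2}$.

With a zero initial guess, $\mathscr K_k$ contains the $k$th iterate of (2), even if the shifts and relaxation parameters are complex and change adaptively at each half-step. It also contains the $k$th iterate of full GMRES with the HSS preconditioner.

**Theorem 4.1**
Let $s>0$, and put

$$\psi=\arctan\frac{\gamma_1}{s}+\arctan\frac{s}{\gamma_2},\qquad \rho_{\rm low}=\frac{1-\sin\psi}{\cos\psi}$$

There is a constant $K>0$, depending only on $\gamma_1$, $\gamma_2$ and $s$, with the following property. For every $k\geqslant1$ there is a system (1) of order $2k+2$, with $A\in\mathscr A$, whose solution $x_*\neq0$ satisfies

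$$\min_{x\in\mathscr K_k}\|x-x_*\|_2\geqslant K\rho_{\rm low}^k\|x_*\|_2 \tag{18}$$

Moreover, $\rho_{\rm opt}\geqslant\rho_{\rm low}\geqslant1-\varepsilon$.

*Proof*
Let $n=2k+2$ and $\Sigma=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$. Put $h_0=(\gamma_2+\gamma_1)/2$ and $h_1=(\gamma_2-\gamma_1)/2$, and take

$$H=h_0I+h_1\operatorname{diag}(\Sigma,\ldots,\Sigma),\qquad S=\imath s\operatorname{diag}(1,\Sigma,\ldots,\Sigma,1),\qquad b=e_1$$

Then $A\in\mathscr A$. By induction, $\mathscr K_j\subseteq\operatorname{span}\{e_1,\ldots,e_{2j+1}\}$ for $j\leqslant k$. List the entries of $x_*$ in reverse order as $y_1,\ldots,y_n$. The left-hand side of (18) is then at least $|y_1|$.

With $y_0=y_1$, the homogeneous equations of (1) read

$$\imath sy_{2j}+h_0y_{2j+1}+h_1y_{2j+2}=0,\qquad h_1y_{2j+1}+h_0y_{2j+2}+\imath sy_{2j+3}=0$$

Here $0\leqslant j\leqslant k$, and the second equation for $j=k$ serves to define $y_{n+1}$. Hence, for $0\leqslant j\leqslant k+1$,

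$$\begin{bmatrix}y_{2j}\\y_{2j+1}\end{bmatrix}=T^j\begin{bmatrix}y_1\\y_1\end{bmatrix},\qquad T=\frac1{h_1}\begin{bmatrix}-\imath s&-h_0\\h_0&-\imath\gamma_1\gamma_2/s\end{bmatrix}$$

We have $0<\psi<\pi/2$ and $\tan\psi=(s^2+\gamma_1\gamma_2)/(2sh_1)$. Thus $T$ has determinant one and trace $-2\imath\tan\psi$, and its eigenvalues are $\imath\rho_{\rm low}$ and $-\imath/\rho_{\rm low}$. They are distinct, so $\|T^j\|_2=O(\rho_{\rm low}^{-j})$. Summing a geometric series gives $\|x_*\|_2\leqslant K^{-1}\rho_{\rm low}^{-k}|y_1|$, which proves (18).

Suppose next that some pair $(\alpha,\omega)$ has $\sup_{\mathscr A}R<\rho_{\rm low}$. Two Hermitian matrices whose squares are $I$ can be simultaneously reduced, by a unitary similarity, to diagonal blocks of order at most two [15]. Our matrices $A$ therefore split into such blocks, each of which belongs to $\mathscr A$. Their SOR matrices split into blocks of order at most four, with uniformly bounded norms and with spectral radii at most $\sup_{\mathscr A}R$. The Schur forms of these blocks show that $\|\mathscr L_\omega(\alpha)^k\|_2=o(\rho_{\rm low}^k)$ uniformly in $n$. This contradicts (18).

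Finally, $\rho_{\rm low}\geqslant1-\sin\psi\geqslant1-\psi\geqslant1-\varepsilon$. □

A bound on the spectral radius alone would not be comparable with (18), since it permits long transients in large dimensions. We therefore estimate the powers of the SOR matrix.

**Theorem 4.2**
Let $s>0$ and $\varepsilon\leqslant1/4$. Denote by $c$ the larger and by $d$ the smaller of the numbers $(s-\gamma_1)/(s+\gamma_1)$ and $(\gamma_2-s)/(\gamma_2+s)$. Put

$$\beta=\sqrt{c/d}-1,\qquad a_1=\sqrt{\frac{c}{1+\beta}},\qquad a_2=\sqrt{\frac{c}{1-\beta}}$$

and

$$\alpha=s,\qquad \omega=\frac{2}{1+\sqrt{1+a_2^2-a_1^2}},\qquad \rho_{\rm up}=\frac{\omega^2(a_1+a_2)^2}{4} \tag{19}$$

Then $\rho_{\rm up}<1$, and for every $A\in\mathscr A$ and $k\geqslant1$,

$$\|W\mathscr L_\omega(\alpha)^kW^{-1}\|_2\leqslant200\,k\,\rho_{\rm up}^k \tag{20}$$

Moreover, with absolute implied constants,

$$\omega=1-\frac12\left|\frac{\gamma_1}{s}-\frac{s}{\gamma_2}\right|+O(\varepsilon^2),\qquad \rho_{\rm up}=1-\varepsilon+O(\varepsilon^2) \tag{21}$$

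*Proof*
Write $\rho=\rho_{\rm up}$. Since $a_2^2-a_1^2=4(1-\omega)/\omega^2$, the numbers $\beta,a_1,a_2$ agree with those of Lemma 2.1, and $\xi=(a_2-a_1)/(a_2+a_1)$. From $a_1<1$ we get $\rho<1$. From $3/5\leqslant d\leqslant c<1$ we get

$$0\leqslant\beta<0.3,\qquad \tfrac34\leqslant\omega^2\leqslant1,\qquad ca_1/a_2\geqslant0.4$$

We first prove that, for every $m\in\mathbb C$, the smallest singular value $\eta$ of $mI-CU$ satisfies

$$|m|+\beta\operatorname{Re}m\leqslant c+2\eta \tag{22}$$

If $s>\alpha_*$, replace $(C,U)$ by $(-C,-U)$ for this purpose. Then in all cases $-cI\preceq C\preceq dI$, and either $c=d$ or $U+U^*\succeq0$.

Choose a unit vector $x$ with $\|Cx-mU^*x\|_2=\eta$, and put $r=\|Cx\|_2$ and $t=x^*Cx$. Then $|m|\leqslant r+\eta\leqslant c+\eta$. We may therefore assume that $\operatorname{Re}m>0$, and we put $X=\operatorname{Re}m/|m|$. Let $\hat r=\sqrt{cd}=c/(1+\beta)$. We claim that

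$$r(1+\beta X)\leqslant c+\beta(1+\beta)\eta \tag{23}$$

This is clear if $r\leqslant\hat r$. If $r>\hat r$, the second inequality in (12), which holds for every unit vector, gives $c>d$ and $t<0$. With $Y=-t/r\in(0,1]$, it reads

$$r^2-(c-d)Yr-cd\leqslant0$$

The positive root of this quadratic is a convex function of $Y$, equal to $\hat r$ at $Y=0$ and to $c$ at $Y=1$. Hence $r\leqslant\hat r(1+\beta Y)$. Also, $|t-mx^*U^*x|\leqslant\eta$ and $U+U^*\succeq0$ imply $tX\geqslant-\eta$, so that $XY\leqslant\eta/\hat r$. Using $(1-X)(1-Y)\geqslant0$, we obtain

$$r(1+\beta X)\leqslant\hat r(1+\beta X)(1+\beta Y)\leqslant\hat r(1+\beta)(1+\beta XY)\leqslant c+\beta(1+\beta)\eta$$

This proves (23). It follows that $|m|(1+\beta X)\leqslant c+(1+\beta)^2\eta$, which gives (22).

Now let $|\lambda|=\rho'>\rho$, and define $m$ by (5). Then $\sqrt m$ lies on the ellipse of Lemma 2.1 belonging to $\rho'$. Its squared semiaxes exceed $a_1^2$ and $a_2^2$ by the same amount

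$$\frac{\rho'-\rho}{\omega^2}\left(1-\frac{(1-\omega)^2}{\rho\rho'}\right)\geqslant\frac{(\rho'-\rho)(1-\xi^2)}{\omega^2}=\left(\frac{\rho'}{\rho}-1\right)a_1a_2$$

Therefore

$$\frac{|m|+\beta\operatorname{Re}m}{c}=\frac{(\operatorname{Re}\sqrt m)^2}{a_1^2}+\frac{(\operatorname{Im}\sqrt m)^2}{a_2^2}\geqslant1+\left(\frac{\rho'}{\rho}-1\right)\frac{a_1}{a_2}$$

By (22), $\|(mI-CU)^{-1}\|_2\leqslant5/(\rho'/\rho-1)$. The same bound holds for $UC$, which is unitarily similar to $CU$. By (4), the resolvent of $W\mathscr L_\omega(\alpha)W^{-1}$ at $\lambda$ exists and equals

$$\frac1{\lambda\omega^2}\begin{bmatrix}mI-UC&0\\0&mI-CU\end{bmatrix}^{-1}\begin{bmatrix}(\lambda+\omega-1)I&\omega U\\\lambda\omega C&(\lambda+\omega-1)I\end{bmatrix}\begin{bmatrix}I&0\\-\omega C&I\end{bmatrix}$$

Take $\rho'=(1+1/k)\rho\leqslant2$. The last two factors then have norms at most $5$ and $2$. Cauchy's integral formula on $|\lambda|=\rho'$ bounds the left-hand side of (20) by

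$$50k\,\omega^{-2}(1+1/k)^k\rho^k\leqslant200k\rho^k$$

For (21), let $\varepsilon_1\geqslant\varepsilon_2$ be the two summands of $\varepsilon$ in (3). Then $d=(1-\varepsilon_1)/(1+\varepsilon_1)$ and $c=(1-\varepsilon_2)/(1+\varepsilon_2)$. Taylor expansion gives

$$a_1=1-\tfrac12(\varepsilon_1+\varepsilon_2)+O(\varepsilon^2),\qquad a_2=1+\tfrac12(\varepsilon_1-3\varepsilon_2)+O(\varepsilon^2)$$

and substitution into (19) completes the proof. □

Since $\sqrt\kappa\,\varepsilon=s/\alpha_*+\alpha_*/s\geqslant2$, the last two theorems have the following consequence.

**Corollary 4.1**
If $s>0$ and $\varepsilon\leqslant1/4$, then $\rho_{\rm low}\leqslant\rho_{\rm opt}\leqslant\rho_{\rm up}$, and all three numbers are $1-\varepsilon+O(\varepsilon^2)$. The ratio of the best worst-case convergence rates of SOR and HSS is

$$\frac{\ln\rho_{\rm opt}}{\ln\sigma}=\frac12\left(\frac{s}{\alpha_*}+\frac{\alpha_*}{s}\right)(1+O(\varepsilon))$$

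In the worst case over $\mathscr A$, no method whose $k$th iterate lies in $\mathscr K_k$ improves the asymptotic rate $-\ln\rho_{\rm up}$ by more than a factor $1+O(\varepsilon)$.

As $s\to0$ or $s\to\infty$, the bound $\rho_{\rm low}$ tends to zero. The gain from SOR, however, saturates.

**Theorem 4.3**
Let $\kappa\geqslant9$. For every class $\mathscr A$,

$$\rho_{\rm opt}\geqslant\rho_0:=\frac{\sqrt{2\kappa}-\sqrt{\kappa+1}}{\sqrt{2\kappa}+\sqrt{\kappa+1}}$$

Equality holds for $s=0$, and in the limits $s\to0$ and $s\to\infty$.

*Proof*
By (17), $\rho_{\rm opt}$ depends on $[s_1,s_2]$ only through $s$, and by inversion it is unchanged when $s>0$ is replaced by $\alpha_*^2/s$. We may thus take the interval $[0,s]$ with $s\leqslant\alpha_*$. Then $A_0\in\mathscr A$. For this matrix the eigenvalues of $CU$ are $c_1$ and $c_2$, and

$$\operatorname{artanh}c_1-\operatorname{artanh}c_2=\tfrac12\ln\kappa=\operatorname{artanh}\mu,\quad\text{where}\quad\mu=\frac{\kappa-1}{\kappa+1}=\frac{4\rho_0}{(1-\rho_0)^2}$$

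Suppose that $R(A_0;\alpha,\omega)<\rho<\rho_0$. By (7), $-a_2^2<c_2<c_1<a_1^2$. By (6), the point $(a_1,a_2)$ lies on the segment joining $(2\sqrt\rho/(1+\rho),0)$ and $(0,2\sqrt\rho/(1-\rho))$. The convex function $\operatorname{artanh}(a_1^2)+\operatorname{artanh}(a_2^2)$ is less than $\operatorname{artanh}\mu$ at both endpoints, and hence on the whole segment. This is a contradiction.

For $\alpha=\gamma_1$ and $\omega=1-\rho_0$, we have $c_1=0$ and $c_2=-\mu$, and the roots of (5) are $\pm\rho_0$. Thus $R(A_0;\gamma_1,1-\rho_0)=\rho_0$. The remaining assertions follow from (17) and the continuity of $R(A_s;\gamma_1,1-\rho_0)$ in $s$. □

As $\kappa\to\infty$ we have $\rho_0\to3-2\sqrt2$. The largest factor by which SOR can improve the worst-case rate of HSS on a class is therefore asymptotic to $\sqrt\kappa\,\ln(1+\sqrt2)$.

## 5. EXAMPLES

Table I evaluates the formulas of Section 4 for $\kappa=10^4$. Here $\sigma\approx0.9802$, and by Theorem 3.2 the range without acceleration is approximately $0.980\leqslant s/\alpha_*\leqslant1.020$. In the last row, an underrelaxation of less than five per cent, combined with $\alpha=s$, improves the guaranteed rate by a factor of about $4.6$.

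Table I. The relaxation parameter (19) and the bounds on $\rho_{\rm opt}$ for $\kappa=10^4$.

| $s/\alpha_*$ | $\omega$ | $\rho_{\rm up}$ | $\rho_{\rm low}$ |
|---|---|---|---|
| 1 | 1 | 0.9802 | 0.9802 |
| 1/2 or 2 | 0.9926 | 0.9757 | 0.9753 |
| 1/5 or 5 | 0.9766 | 0.9516 | 0.9493 |
| 1/10 or 10 | 0.9522 | 0.9124 | 0.9041 |

Next consider the convection–diffusion matrix $\operatorname{tridiag}(-1+qh/2,\,2,\,-1-qh/2)$ used in [2], with $q>0$, even order $n$ and $h=1/(n+1)$. Its spectral bounds are

$$\gamma_{1,2}=2\mp2\cos\pi h,\qquad s_1=qh\sin(\pi h/2),\qquad s_2=qh\cos\pi h$$

so that $s_1/\alpha_*=qh/(4\cos(\pi h/2))$. Let $h\to0$ with $qh$ fixed. If $qh<4$, these bounds do not guarantee any factor below $\sigma$. If $qh>4$, then $\varepsilon=O(h)$, and the parameters (19) improve the guaranteed rate by a factor tending to $qh/8+2/(qh)$.

This agrees with the trend observed in [2] for large $qh$. These statements concern guarantees for the class; the spectral radii of this particular matrix may be smaller.

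## 6. CONCLUDING REMARKS

For $\kappa\geqslant9$, the worst-case benefit of SOR for the HSS iteration is decided by the position of the singular values of $S$ relative to $\sqrt{\gamma_1\gamma_2}$. There is no benefit if their enclosing interval meets $[\tau\alpha_*,\alpha_*/\tau]$, and there is a strict benefit otherwise. For $\gamma_1\ll s\ll\gamma_2$, the stationary scheme with the parameters (19) is optimal to first order among all methods covered by Theorem 4.1.

All these results assume exact solves in both half-steps. We have not determined the threshold for $\kappa<9$. It also remains open to find the corresponding threshold for the normal/skew-Hermitian splittings of [2], for which $C$ is no longer Hermitian and Lemma 3.1 does not apply.
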